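# Exponential Convergence of hp Finite Elements for Box-Constrained Heat Control with Pointwise Observations and Generic Gevrey Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of the heat equation on a convex polygon ($n=2$) or polyhedron ($n=3$). The cost tracks the state at finitely many interior points, none on the boundary of the control region. We assume that the target signals are of Gevrey class 2, for instance analytic, and satisfy a nondegeneracy condition. We prove that this condition is open and holds almost surely after an arbitrarily small random analytic perturbation. First, we show that for $n=2$ the optimal state at the observation points is of Gevrey class 3 before the final time, even at instants where the control jumps. For $n=3$ it is of Gevrey class 2 except at finitely many instants, where it can fail to be $C^2$. Second, we construct a space-time $hp$ method, with variational discretization and a regularized observation operator, whose $L^2$ control error is $\mathcal O(e^{-bL})$ with $\mathcal O(L^{2n+4})$ degrees of freedom. The mesh is not fitted to the free boundary. It is independent of the data for $n=2$, and only the time grid is adapted for $n=3$. Finally, we give an example with a discontinuous optimal control.

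## 1. Introduction

Fix $T>0$, write $I=(0,T)$, and let $\Omega\subset\mathbb R^n$ be a bounded convex polygon ($n=2$) or polyhedron ($n=3$). A control $u$ acts in a nonempty open set $\omega\subseteq\Omega$, is extended by zero, and determines the state $y=y(u)$ through

$$\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0.\tag{1.1}$$

The state is observed at distinct points $x^1,\dots,x^N\in\Omega\setminus\partial\omega$, called sensors. Given $\alpha>0$, finite bounds $u_a<u_b$ and targets $y_d=(y_d^1,\dots,y_d^N)\in L^2(I)^N$, the problem is

$$\min_{u_a\le u\le u_b}\ \frac12\sum_{i=1}^N\int_0^T|y(t,x^i)-y_d^i(t)|^2\,dt+\frac\alpha2\|u\|^2_{L^2(I\times\omega)}.\tag{1.2}$$

We denote its solution by $(\bar y,\bar u)$.

Problem (1.2) is the case of spatial observations in the work of Liang, Gong and Xie [11]. For piecewise constants in time and linear elements in space, they bound the control error by $k^{1/2}+h$ up to logarithms, using local estimates of Leykekhman and Vexler [9, 10]. With $\mathcal N$ space-time unknowns this is the rate $\mathcal N^{-1/(n+2)}$. Elliptic pointwise tracking is treated in [1, 2, 3, 13], also with algebraic rates. In particular, Behringer, Meidner and Vexler [1] obtain almost second order in the plane. They use the fact that the control is constant near every sensor with nonzero residual.

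We ask whether any algebraic barrier is inherent in (1.2). There are two reasons to expect one. The control has a kink along an unknown hypersurface in space-time, which limits the smoothness of the state. Moreover, unlike in the elliptic case, a residual can change sign. The free boundary then runs into the singularity of the adjoint state, and the control can be discontinuous.

Exponential convergence under control constraints was proved by Wachsmuth and Wurst [17] for planar elliptic boundary control. There the free boundary is assumed to consist of finitely many points, at which the mesh is refined. We know of no such result for (1.2).

We show that for generic analytic data there is no algebraic barrier. The control is determined by the $N$ scalar residuals

$$r_i(t)=\alpha^{-1}\big(y_d^i(t)-\bar y(t,x^i)\big),$$

and these turn out to be much smoother than the state. Our results are as follows.

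1. A nondegeneracy condition on the zeros of the $r_i$ defines an open set of $C^2$ targets. It holds almost surely after a small random perturbation of any such target (Theorem 3.1). It requires nothing of the active set away from the sensors.
2. Let the target be nondegenerate and of Gevrey class 2. For $n=2$ the residuals are of Gevrey class 3 on $[0,T)$, across all their zeros. For $n=3$ they satisfy weighted Gevrey estimates away from finitely many instants (Theorem 3.2). The planar statement is false for $n=3$ (Section 6).
3. For these targets, the method of Section 4 satisfies

$$\|\bar u-\bar u_L\|_{L^2(I\times\omega)}\le Ce^{-bL}\tag{1.3}$$

with $\mathcal O(L^{2n+4})$ space-time unknowns (Theorem 5.2). The nonlinear optimality system reduces to $\mathcal O(L^3)$ unknowns.

The main step is the second. Near a zero of $r_i$, the free boundary encloses a small region around $x^i$. Its radius behaves like $e^{-c/|r_i|}$ for $n=2$ and like $c|r_i|$ for $n=3$. We regard $\bar u(t)$ as a functional on holomorphic radial functions, a class that contains the heat kernel. In this weak sense $\bar u(t)$ depends smoothly on the adjoint state, and a Gevrey bootstrap becomes possible.

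Several tools are classical: estimates on nested domains [5], variational discretization [7], geometric meshes [6, 16], partitions of unity [12], and $hp$ time stepping [15]. Our notion of genericity is in the spirit of prevalence [8].

As usual for variational discretization, integrals are assumed to be exact. We count unknowns rather than arithmetic operations, and the constants in (1.3) depend on the data. The observations at fixed times that are also considered in [11] are not treated.

Section 2 collects estimates for heat potentials. Section 3 proves genericity and regularity. The discretization is defined in Section 4 and analyzed in Section 5. Section 6 contains the example.

## 2. Preliminaries

Norms and inner products without a subscript are those of $L^2$ on the relevant domain. For noninteger $\gamma>0$, $C^\gamma$ is the Hölder space. A function is of *Gevrey class $\sigma$* on a compact interval if $|F^{(j)}|\le C^{j+1}(j!)^\sigma$ for all $j\ge0$. On other intervals this is required locally.

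Put $\Phi(\tau,\rho)=(4\pi\tau)^{-n/2}e^{-\rho^2/4\tau}$ for $\tau>0$, and $\Phi=0$ for $\tau\le0$. Cauchy's estimate in $\tau$ gives

$$|\partial_\tau^j\Phi(\tau,\rho)|\le C^{j+1}j!\,\tau^{-n/2-j}e^{-c|\rho|^2/\tau},\qquad|\arg\rho|\le\pi/8.\tag{2.1}$$

If $F$ is caloric in $(t-R^2,t]\times B(x,R)$, the classical interior estimate reads

$$|\partial_t^j\nabla^mF(t,x)|\le C^{1+2j+m}(2j+m)!\,R^{-2j-m}\sup|F|.\tag{2.2}$$

Let $G_i(\tau,x)$ be the Dirichlet heat kernel of $\Omega$ with pole $x^i$, extended by zero to $\tau\le0$. Then $0\le G_i\le\Phi(\tau,|x-x^i|)$. Semigroup smoothing yields

$$\|\partial_\tau^jG_i(\tau)\|+\tau^{1/2}\|\nabla\partial_\tau^jG_i(\tau)\|\le C_j\tau^{-3/4-j},\qquad0<\tau\le T+2.\tag{2.3}$$

The observation operator $K:L^2(I\times\omega)\to L^2(I)^N$, $(Ku)_i=y(u)(\cdot,x^i)$, and its adjoint are

$$(Ku)_i(t)=\int_0^t(G_i(t-s),u(s))\,ds,\qquad K^*\phi(t)=\sum_i\int_t^TG_i(s-t)\phi_i(s)\,ds.$$

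We extend $u$ and $\phi$ by zero in time and split off the free-space potentials:

$$\begin{aligned}(Ku)_i(t)&=\iint\Phi(t-s,|x-x^i|)u(s,x)\,dx\,ds+y_i^0(t),\\ K^*\phi(t,x)&=\int_0^\infty\Phi(\tau,|x-x^i|)\phi_i(t+\tau)\,d\tau+w_i^0(t,x).\end{aligned}\tag{2.4}$$

For bounded $u$ and $\phi$, the remainders come from bounded forward or backward caloric functions near $\mathbb R\times\{x^i\}$. By (2.2), $w_i^0$ extends holomorphically in $x$ to a complex ball of a fixed radius $2\lambda_0$ about $x^i$, and

$$|\partial_t^jy_i^0|\le C^{j+1}(j!)^2\|u\|_{L^\infty},\qquad|\partial_t^jw_i^0|\le C^{j+1}(j!)^2\|\phi\|_{L^\infty}.\tag{2.5}$$

We take $\lambda_0\le1$ so small that $B(x^i,\lambda_0)\subset\omega$ whenever $x^i\in\omega$. We also have

$$\|K^*\phi\|_{L^\infty(I;L^2)}\le C\|\phi\|_{L^5},\quad\|Ku\|_{C^{1/4}(\bar I)}\le C\|u\|_{L^\infty(I;L^2)},\quad\|Ku\|_{C^{7/8}(\bar I)}\le C\|u\|_{L^\infty}.\tag{2.6}$$

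The first two bounds follow from (2.3). The third follows from (2.4), (2.5) and $\|\partial_\tau\Phi(\tau)\|_{L^1(\mathbb R^n)}\le C/\tau$.

We now introduce two complex Banach spaces. Let

$$\Lambda=\{\rho\in\mathbb C:0<|\rho|<1,\ |\arg\rho|<\pi/8\},\qquad\Gamma(\rho)=\begin{cases}1+\ln(1/|\rho|),&n=2,\\1/|\rho|,&n=3.\end{cases}$$

The space $X$ consists of continuous functions $v(\rho,\theta)$ on $\Lambda\times\mathbb S^{n-1}$ that are holomorphic in $\rho$. The space $Y$ consists of holomorphic functions on $\Lambda$. Their norms are

$$\|v\|_X=\sup|v|/\Gamma,\qquad\|\varphi\|_Y=\sup|\rho|^{n-3/2}|\varphi(\rho)|.$$

For real $\rho$ we identify $(\rho,\theta)$ with $x=\rho\theta$. A function $g$ on the unit ball with $|g|\le M\Gamma$ defines the functional $\langle g,\varphi\rangle=\int_{|x|<1}g(x)\varphi(|x|)\,dx$, and $\|g\|_{Y^*}\le CM$. From (2.1),

$$\begin{gathered}\|\partial_\tau^j\Phi(\tau)\|_X\le C^{j+1}j!\,\tau^{-1-j}(1+\tau)^{1-n/2},\qquad\|\partial_\tau^j\Phi(\tau)\|_Y\le C^{j+1}j!\,\tau^{-3/4-j},\\ \int_0^2|\Phi(\tau,\rho)|\,d\tau\le C\Gamma(\rho).\end{gathered}\tag{2.7}$$

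On $J=(-1,1)$ define, for scalar $f$ and $Y^*$-valued $g$,

$$\mathcal T_1f(t)=\int_t^1\Phi(s-t)f(s)\,ds\in X,\qquad\mathcal T_2g(t)=\int_{-1}^t\langle g(s),\Phi(t-s)\rangle\,ds.$$

The first integral is taken pointwise in $\rho$. For $\sigma\ge2$ and $0<t_*<1$, set

$$|F|_0=\sup_J\|F\|,\qquad|F|_j=\sup_{|t|<t_*}\frac{(t_*-|t|)^j\|F^{(j)}(t)\|}{(j!)^\sigma}\quad(j\ge1),$$

using the norm of the space in which $F$ takes its values.

**Lemma 2.1.** *Let $F$ be bounded on $J$.*

*(a) If $F\in C^\gamma_{\rm loc}(J)$ and $\gamma,\gamma+\frac14$ are not integers, then $\mathcal T_1F\in C^\gamma_{\rm loc}$ and $\mathcal T_2F\in C^{\gamma+1/4}_{\rm loc}$, with corresponding bounds.*

*(b) If $F$ is smooth, $0<\eta\le\frac12$ and $j\ge1$, then, with $C$ independent of $t_*$,*

$$|\mathcal T_mF|_j\le C\eta^{(m-1)/4}|F|_j+\sum_{l=1}^j(C/\eta)^l|F|_{j-l},\qquad m=1,2.$$

*Proof.* (a) The kernel is smooth for $\tau>0$, so after a cutoff we may assume that $F$ has compact support. The claim for $\mathcal T_1$ follows from the last bound in (2.7). For $\mathcal T_2$, split the kernel smoothly into pieces supported where $\tau\sim2^{-l}$. The contribution of the $l$th piece is $\mathcal O(2^{-l/4})$ in $C^\gamma$ and $\mathcal O(2^{3l/4})$ in $C^{\gamma+1}$. By real interpolation the sum lies in $C^{\gamma+1/4}$.

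(b) Up to time reversal, both operators have the form $\int_0^{t+1}\Phi(\tau)F(t-\tau)\,d\tau$. For $0<h<t+1$, the $j$th derivative is

$$\int_0^h\Phi(\tau)F^{(j)}(t-\tau)\,d\tau+\sum_{l=1}^j\Phi^{(l-1)}(h)F^{(j-l)}(t-h)+\int_h^{t+1}\Phi^{(j)}(\tau)F(t-\tau)\,d\tau.$$

Take $h=\eta(t_*-|t|)/j$. On $[t-h,t]$, the powers of the weight up to order $j$ are at least half their values at $t$. By (2.7), the first integral gives the first term of the claim. The remaining terms contribute at most

$$\sum_{l=1}^jC^l(l-1)!\,(j/\eta)^l\Big(\frac{(j-l)!}{j!}\Big)^\sigma|F|_{j-l}.$$

Since $l!\le j!/(j-l)!$, $j^l\le e^lj!/(j-l)!$ and $\sigma\ge2$, the claim follows. $\square$

## 3. The optimal control problem

Let $P(\xi)=\max(u_a,\min(u_b,\xi))$. Problem (1.2) has a unique solution, characterized by (cf. [11, Theorem 3.1])

$$\bar u=P(w),\qquad w=K^*r,\qquad\alpha r+K\bar u=y_d.\tag{3.1}$$

Thus $-\alpha w$ is the adjoint state. Throughout this section $y_d\in C^2(\bar I)^N$.

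We first rescale (3.1) near a sensor $x^i\in\omega$. Let $0<\lambda\le\lambda_0$ and $[t_1-\lambda^2,t_1+\lambda^2]\subset I$. With $\hat t=t_1+\lambda^2t$, put

$$f(t)=\lambda^{-2}r_i(\hat t),\qquad v(t)(x)=\lambda^{n-4}w(\hat t,x^i+\lambda x),\qquad g(t)(x)=\bar u(\hat t,x^i+\lambda x).$$

By (2.4), for $t\in J$ we have $v(t)\in X$, $g(t)\in Y^*$ and

$$v=v_0+\mathcal T_1f,\qquad g=P(\lambda^{4-n}v),\qquad\alpha f=f_0-\mathcal T_2g,\tag{3.2}$$

where

$$\begin{aligned}v_0(t)&=\int_1^\infty\Phi(s-t)f(s)\,ds+\lambda^{n-4}w_i^0(\hat t,x^i+\lambda\,\cdot),\\ f_0(t)&=\lambda^{-2}(y_d^i-y_i^0)(\hat t)-\iint_{\{s<-1\}\cup\{|x|>1\}}\Phi(t-s,|x|)g(s)(x)\,dx\,ds.\end{aligned}\tag{3.3}$$

On $J$, the function $v_0$ is smooth and $f_0$ is as smooth as $y_d^i$.

**Lemma 3.1.** *We have $r\in C^{7/8}(\bar I)^N$, and $r_i\in C^{9/8}_{\rm loc}(I)$ for $x^i\in\omega$. The bounds are uniform on bounded sets of $C^2$ targets. If $\tilde r$ is the residual for the target $y_d+\phi$, then*

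$$\|\alpha(\tilde r-r)-\phi\|_{C^{1/4}(\bar I)}\le C\|K^*\phi\|_{L^\infty(I;L^2)},\tag{3.4}$$

*with $C$ independent of both targets.*

*Proof.* The first assertion follows from (2.6). Lemma 2.1(a) then gives $v\in C^{7/8}_{\rm loc}(J;X)$. Since $P$ is Lipschitz, $g\in C^{7/8}_{\rm loc}(J;Y^*)$, and hence $f\in C^{9/8}_{\rm loc}(J)$.

The two controls differ by $\chi K^*(\tilde r-r)$ for a measurable $\chi$ with $0\le\chi\le1$. Therefore $e=\alpha(\tilde r-r)-\phi$ solves

$$(\alpha+K\chi K^*)e=\psi:=-K\chi K^*\phi.$$

Positivity gives $\alpha\|e\|\le\|\psi\|$. By (2.6),

$$\alpha\|e\|_{C^{1/4}}\le\|\psi\|_{C^{1/4}}+C\|e\|^{2/5}\|e\|_{L^\infty}^{3/5}.$$

Young's inequality yields $\|e\|_{C^{1/4}}\le C\|\psi\|_{C^{1/4}}$, and (2.6) gives (3.4). $\square$

**Lemma 3.2.** *Let $x^i\in\omega$, $\rho\in\lambda_0\Lambda$ and $\theta\in\mathbb S^{n-1}$.*

*(a) For $n=2$, locally uniformly in $t\in I$,*

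$$w(t,x^i+\rho\theta)=\frac{r_i(t)}{2\pi}\ln\frac1\rho+q_i(t)+\mathcal O(|\rho|).\tag{3.5}$$

*Here $q_i\in C^{3/4}_{\rm loc}(I)$ is given, with Euler's constant $\gamma_E$, by*

$$4\pi q_i(t)=\big(\ln(4(T-t))-\gamma_E\big)r_i(t)+\int_0^{T-t}\frac{r_i(t+\tau)-r_i(t)}\tau\,d\tau+4\pi w_i^0(t,x^i).\tag{3.6}$$

*(b) For $n=3$, if $t_0\in I$ and $r_i(t_0)=0$, there is $q_0\in\mathbb R$ such that, for $t$ near $t_0$,*

$$w(t,x^i+\rho\theta)=\frac{r_i(t)}{4\pi\rho}+q_0+\mathcal O\big(|\rho|+|t-t_0|^{1/2}\big).\tag{3.7}$$

*Proof.* In (2.4), write $r_i(t+\tau)=r_i(t)+D(t,\tau)$, and use

$$|\Phi(\tau,\rho)-\Phi(\tau,0)|\le C\tau^{-n/2}\min(1,|\rho|^2/\tau).$$

For $n=2$ we have $|D|\le C\tau^{7/8}$ and

$$4\pi\int_0^{T-t}\Phi(\tau,\rho)\,d\tau=\ln\frac{4(T-t)}{\rho^2}-\gamma_E+\mathcal O(|\rho|^2).$$

This proves (3.5). The regularity of $q_i$ follows from $|D(t,\tau)-D(t',\tau)|\le C\min(\tau,|t-t'|)^{7/8}$.

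For $n=3$ we have $\int_0^\infty\Phi\,d\tau=1/(4\pi\rho)$, and $|D|\le C\min(\tau,1)$ by Lemma 3.1. Replacing $\Phi(\tau,\rho)$ by $\Phi(\tau,0)$ in the integral of $D$ therefore costs $\mathcal O(|\rho|)$. For a small fixed $\tau_0$, the part $\tau>\tau_0$ of the resulting integral is Lipschitz in $t$. On $\tau<\tau_0$ we have $|D(t,\tau)-D(t_0,\tau)|\le C\min(\tau,|t-t_0|)$, which contributes $\mathcal O(|t-t_0|^{1/2})$. $\square$

In particular, at a zero $t_0\in I$ of $r_i$, the function $w(t_0,\cdot)$ has a finite limit at $x^i$. We denote it by $w(t_0,x^i)$.

**Definition 3.1.** A target $y_d\in C^2(\bar I)^N$ is *nondegenerate* if, for every $x^i\in\omega$, we have $r_i(0)\ne0$ and $r_i(T)\ne0$, and every zero $t_0$ of $r_i$ satisfies

$$w(t_0,x^i)\notin\{u_a,u_b\}\quad\text{if }n=2,\qquad\qquad r_i'(t_0)\ne0\quad\text{if }n=3.$$

**Theorem 3.1.** *The nondegenerate targets form an open subset of $C^2(\bar I)^N$. Let $\zeta_1,\zeta_2,\ldots$ be independent random vectors in $\mathbb C^N$ with Lebesgue densities, such that $\sum_\nu\nu^2|\zeta_\nu|<\infty$ almost surely. Then, for every $y_d\in C^2(\bar I)^N$, the target*

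$$y_d+\operatorname{Re}\sum_{\nu\ge1}\zeta_\nu e^{\mathrm i\nu t}$$

*is almost surely nondegenerate.*

For example, if $\zeta_\nu$ is uniform in the ball of radius $\epsilon e^{-\nu^2}$, the perturbation is entire and arbitrarily small.

*Proof.* By Lemma 3.1, convergence of targets in $C^2$ implies convergence of $r$ in $C^{1/4}(\bar I)$ and of $r_i$ in $C^1_{\rm loc}(I)$ for $x^i\in\omega$. For $n=2$, (3.6) gives locally uniform convergence of $q_i$. This proves openness. It also shows that, for each $i$ and each compact interval $I_0\subset I$, failure of the condition on $I_0\cup\{0,T\}$ defines a closed set of targets.

Countably many such sets cover all degenerate targets. Fix one of them, and let $e_i$ be the $i$th unit vector. We shall find $\nu$, independent of $y_d$, such that $y_d+\operatorname{Re}(\zeta e^{\mathrm i\nu t})e_i$ avoids this set for almost every $\zeta\in\mathbb C$. Conditioning on the other coefficients then proves the theorem.

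Write $r(t;\zeta)$ for the residual of this target. To estimate $K^*(e^{\mathrm i\nu t}e_i)$, split the integral at $s-t=1/\nu$ and integrate the second part by parts. By (2.3), the result is $\mathcal O(\nu^{-1/4})$ in $L^\infty(I;L^2)$. Hence (3.4) gives, in $C^{1/4}(\bar I)^N$,

$$\alpha\big(r(\cdot;\zeta)-r(\cdot;\zeta')\big)=\operatorname{Re}\big((\zeta-\zeta')e^{\mathrm i\nu t}\big)e_i+\mathcal O(\nu^{-1/4}|\zeta-\zeta'|).\tag{3.8}$$

*Step 1: the endpoints, and $n=3$.* Fix $t_1$ and consider a line $\zeta=(s+\mathrm is')e^{-\mathrm i\nu t_1}$, parametrized by $s\in\mathbb R$. For large $\nu$ and $|t-t_1|\le1/(2\nu)$, the function $s\mapsto r_i(t;s)$ is continuous, with difference quotients at least $1/(2\alpha)$. It therefore has exactly one zero $S(t)$. Taking $t_1=0,T$ and using Fubini's theorem settles the endpoints.

Moreover, $|S(t)-S(t_0)|\le2\alpha|r_i(t;S(t_0))|$. Thus a multiple zero $t_0$ of $r_i(\cdot;s)$ implies $s=S(t_0)$ and $S'(t_0)=0$. Any real function maps the set where its derivative exists and vanishes to a null set [14]. Fubini's theorem and a finite covering of $I_0$ settle $n=3$.

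*Step 2: $n=2$.* For $t\in I_0$, (3.6) defines uniformly bounded linear functionals of $r\in C^{1/4}(\bar I)^N$. For $r=e^{\mathrm i\nu t}e_i$, its right-hand side equals $m_\nu(t)e^{\mathrm i\nu t}$, where

$$|m_\nu(t)|\le C\ln\nu,\qquad\operatorname{Im}m_\nu(t)=\int_0^{\nu(T-t)}\frac{\sin\tau}\tau\,d\tau+\mathcal O(1/\nu)\longrightarrow\frac\pi2.$$

The term $w_i^0$ was bounded here by integration by parts. The real-linear map $z\mapsto(\operatorname{Re}z,\operatorname{Re}(m_\nu z))$ thus has an inverse of norm $\mathcal O(\ln\nu)$. For a large fixed $\nu$, (3.8) implies

$$|\zeta-\zeta'|\le C_\nu\big|(r_i,q_i)(t;\zeta)-(r_i,q_i)(t;\zeta')\big|,\qquad t\in I_0.$$

Suppose that $\zeta,\zeta'$ lie in a bounded set and $(r_i,q_i)(t;\zeta)=(r_i,q_i)(t';\zeta')=(0,u_b)$ with $t,t'\in I_0$. Hölder continuity in time gives $|\zeta-\zeta'|\le C|t-t'|^{3/4}$. The set of such $\zeta$ has Hausdorff dimension at most $4/3$, so it is null in $\mathbb C$. The same argument applies to $u_a$. $\square$

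We turn to higher regularity. The next proposition reduces it to a chain rule for the map $v\mapsto g$ along the solution.

**Proposition 3.1.** *Let $y_d$ be of Gevrey class 2 on $\bar I$, and let $\sigma\ge2$ and $M\ge1$. In (3.2), assume that $|f(t)|\le M(1+|t|)^{n-2}$ for $t>-1$. Assume also that there are symmetric $m$-linear maps $g_m(t):X^m\to Y^*$, $m\ge0$, continuously differentiable in $t\in J$, such that*

$$g_0=g,\qquad g_m'=g_{m+1}[v',\cdot\,],\qquad\|g_m(t)\|\le M^{m+1}(m!)^\sigma.\tag{3.9}$$

*Then $|f^{(j)}(t)|\le C^{j+1}(j!)^\sigma(1-|t|)^{-j}$ on $J$. The constant depends on $t_1$ and $\lambda$ only through $M$.*

*Proof. Step 1: smoothness.* Let $f\in C^\gamma_{\rm loc}$ with $\gamma\in\{\frac98,\frac{11}8,\dots\}$. Then $v\in C^\gamma_{\rm loc}$ by Lemma 2.1(a). Repeated use of (3.9) gives $g\in C^\gamma_{\rm loc}$, and so $f\in C^{\gamma+1/4}_{\rm loc}$. Starting from Lemma 3.1, we find that $f$, $v$ and $g$ are smooth.

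*Step 2: the remainders.* We claim that

$$|v_0|_j+|f_0|_j\le C^j\qquad(j\ge1).\tag{3.10}$$

By (2.7), the $j$th derivative of the integral in $v_0$ is bounded by

$$C^{j+1}j!\int_{1-t}^\infty\tau^{-1-j}(1+\tau)^{n/2-1}\,d\tau\le C^{j+1}j!\,(1-t)^{-j}.$$

The terms in (3.3) containing $w_i^0$, $y_i^0$ and $y_d^i$ are controlled by (2.5) and the assumption on $y_d$. They carry the factors $\lambda^{2j+n-4}\le1$ or $\lambda^{2j-2}\le1$.

For $j\ge2$, (2.1) and the boundedness of the control bound the $j$th derivative of the integral in $f_0$ by

$$C^{j+1}j!\Big(\int_{1+t}^\infty\tau^{-j}\,d\tau+\int_0^\infty\tau^{-j}e^{-c/\tau}\,d\tau\Big)\le C^{j+1}(j!)^2(1+t)^{-j}.$$

Finally, $f_0=\alpha f+\mathcal T_2g$ is bounded on $J$. Interpolation between $f_0$ and $f_0''$ gives $|f_0'(t)|\le C(1-|t|)^{-1}$. This proves (3.10).

*Step 3: majorants.* Fix $j_*\in\mathbb N$ and put $[F]=\sum_{j=1}^{j_*}|F|_jz^j$ for $z\ge0$. By Step 1 these sums are finite for $f$, $v$ and $g$. Lemma 2.1(b) and (3.10) give, for $z\le c\eta$,

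$$[v]\le C_1(z+[f]),\qquad[f]\le C_2(\eta^{1/4}+z/\eta)[g]+C_2z/\eta.$$

In the first inequality the lemma is used with the parameter $\frac12$. Relation (3.9) implies Faà di Bruno's formula

$$\frac{g^{(j)}}{j!}=\sum_{m=1}^j\frac1{m!}\sum_{\substack{j_1+\dots+j_m=j\\ j_l\ge1}}g_m\Big[\frac{v^{(j_1)}}{j_1!},\dots,\frac{v^{(j_m)}}{j_m!}\Big].$$

Since $m!\,j_1!\cdots j_m!\le j!$, we obtain

$$[g]\le\sum_{m\ge1}M^{m+1}[v]^m\le2M^2[v]\qquad\text{whenever }[v]\le1/(2M).$$

Choose $\eta$, and then $z_0\le c\eta$, so that $2M^2C_1C_2(\eta^{1/4}+z_0/\eta)\le\frac12$. For $z\le z_0$, the condition $[v]\le1/(2M)$ then implies $[v]+[f]\le C_3z$.

Now $[v]$ is continuous in $z$ and vanishes at $z=0$. Hence the last bound holds for all $z\le\min(z_0,1/(4MC_3))$. None of the constants depends on $j_*$ or $t_*$. Letting $j_*\to\infty$ and $t_*\to1$ completes the proof. $\square$

To verify (3.9), we extend the operation of taking the positive part holomorphically.

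**Lemma 3.3.** *Let $V\in X$, $0<R\le\frac12$ and $D=\{|\rho-R|<R/4\}$. Suppose that each $V(\cdot,\theta)$ has exactly one zero in $D$, counted with multiplicity, and that $|V|\ge2\varrho\,\Gamma$ on $\partial D$ for some $\varrho>0$. Then there is a holomorphic map $\mathcal G:\{\|W-V\|_X<\varrho\}\to Y^*$ with*

$$\|\mathcal G(W)\|_{Y^*}\le CR^{1/2}\|W\|_X.$$

*If $W$ is real for real $\rho$, positive for $\rho\le3R/4$ and negative for $\rho\ge5R/4$, then $\mathcal G(W)=W_+$.*

*Proof.* Note that $\bar D\subset\Lambda$. By Rouché's theorem, $W(\cdot,\theta)$ has a unique zero $Z_W(\theta)$ in $D$. The formula $Z_W=\frac1{2\pi\mathrm i}\oint_{\partial D}\rho\,\partial_\rho W/W\,d\rho$ shows that it is holomorphic in $W$ and continuous in $\theta$. Define

$$\langle\mathcal G(W),\varphi\rangle=\int_{\mathbb S^{n-1}}\int_0^{Z_W(\theta)}W(\rho,\theta)\varphi(\rho)\rho^{n-1}\,d\rho\,d\theta.$$

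The bound follows from $\int_0^{5R/4}\Gamma(\rho)\rho^{1/2}d\rho\le CR^{1/2}$. The map is bounded and weak-$*$ holomorphic, hence holomorphic. Under the sign conditions, $Z_W(\theta)$ is real and $W$ is positive exactly for $\rho<Z_W(\theta)$. $\square$

The germ of $\mathcal G$ at $V$ depends only on the zeros $Z_V(\theta)$, and not on the choice of $D$.

Let $\Sigma_i$ be the zero set of $r_i$ if $x^i\in\omega$, and put $\Sigma_i=\emptyset$ otherwise.

**Theorem 3.2.** *Let $y_d$ be nondegenerate and of Gevrey class 2 on $\bar I$. For $n=2$,*

$$|r_i^{(j)}(t)|\le C^{j+1}\big((j!)^3+(j!)^2(T-t)^{-j}\big),\qquad0\le t<T,\ j\ge0.\tag{3.11}$$

*For $n=3$, the sets $\Sigma_i$ are finite and*

$$|r_i^{(j)}(t)|\le C^{j+1}(j!)^2\operatorname{dist}(t,\Sigma_i\cup\{T\})^{-j},\qquad t\in[0,T)\setminus\Sigma_i,\ j\ge0.\tag{3.12}$$

*Proof.* If $x^i\notin\bar\omega$, the state is caloric near $\mathbb R\times\{x^i\}$ and (2.2) suffices. Let $x^i\in\omega$. By compactness, it is enough to prove the estimates near each point of $\bar I$.

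*Step 1: nonzero residual.* Suppose that $t_0\in[0,T)$ and $r_i(t_0)>0$. By (2.4), $w\to+\infty$ at $(t_0,x^i)$. Hence $\bar u=u_b$ near that point, as in the elliptic argument of [1, Lemma 6.1]. Extend $\bar y$ by zero to negative times. Then $\bar y-u_bt_+$ is caloric near $(t_0,x^i)$, and (2.2) gives Gevrey class 2.

Suppose that $r_i(T)>0$. For $t$ near $T$ and $|x-x^i|\le\kappa\sqrt{T-t}$,

$$w(t,x)\ge c\int_{\kappa^2(T-t)}^{T-t}\frac{d\tau}\tau-C.$$

This exceeds $u_b$ for small $\kappa$. Applying (2.2) to $\bar y-u_bt$ with $R=\kappa\sqrt{T-t}$ gives the bound $C^{j+1}(j!)^2(T-t)^{-j}$. Negative residuals are treated in the same way.

*Step 2: decomposition at a zero.* Let $t_0\in\Sigma_i$ and $q_0=w(t_0,x^i)$. For any signs $\varsigma_a,\varsigma_b\in\{\pm1\}$,

$$P(\xi)=\text{an affine function of }\xi+\big(\varsigma_a(\xi-u_a)\big)_+-\big(\varsigma_b(\xi-u_b)\big)_+.\tag{3.13}$$

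For a bound $u_*\ne q_0$ we choose $\varsigma=\operatorname{sign}(u_*-q_0)$ and put

$$V(t)=\varsigma\big(\lambda^{4-n}v(t)-u_*\big),\qquad\mu_0=|u_*-q_0|.$$

In Steps 3 and 4, $\lambda^{4-n}v$ is uniformly bounded in $X$, so the affine part satisfies (3.9). It remains to verify (3.9) for $V(t)_+$.

*Step 3: $n=2$.* Take $t_1=t_0$. By nondegeneracy, both bounds differ from $q_0$. Lemma 3.1 gives $r_i(\hat t)=\mathcal O(\lambda^2)$ on $J$. Given a small $\epsilon>0$, (3.5) therefore allows us to fix $\lambda$ so that

$$V(t)=A(t)\ln(1/\rho)-\mu(t)+E,\qquad|A|\le\epsilon,\quad\tfrac12\mu_0\le\mu\le2\mu_0,\quad|E|\le\epsilon|\rho|.$$

Here $A(t)=\varsigma r_i(\hat t)/(2\pi)$ is Lipschitz and $\mu$ is continuous. If $A(t)\le0$, then $V(t)_+=0$.

If $A(t)>0$, put $R=e^{-\mu/A}$, so that $V=A\ln(R/\rho)+E$ and $R/A$ is small. On $\partial D$ we have $|A\ln(R/\rho)|\ge A/5$, $|E|\le2\epsilon R$ and $\Gamma\le C/A$. By Rouché's theorem, Lemma 3.3 applies with $\varrho=cA^2$.

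For real $\rho\le7R/8$ we have $V>0$. For $9R/8\le\rho<1$ we have $V<0$, because the concave function $A\ln(\rho/R)-\epsilon\rho$ is positive at both endpoints. Since $R$ is continuous in $t$, it follows that $V(t')_+=\mathcal G(V(t'))$ for $t'$ near $t$. Cauchy's inequalities give

$$\|D^m\mathcal G(V(t))\|\le C^{m+1}m!\,A^{-2m}e^{-\mu_0/(4A)}\le C^{m+1}(m!)^3A^2.\tag{3.14}$$

Define the maps in (3.9) as $(\varsigma\lambda^2)^mD^m\mathcal G(V(t))$ where $A(t)>0$, and as zero elsewhere. Where $A\ne0$, the differential relation follows from the chain rule. Where $A=0$, it follows from the factor $A^2$ in (3.14), which also gives continuity of the derivatives.

Since $\lambda$ is fixed, $f$ is bounded. Proposition 3.1 with $\sigma=3$ proves (3.11) near $t_0$.

*Step 4: $n=3$.* The zeros are simple and the endpoints are not zeros, so $\Sigma_i$ is finite. Let $d=|t_1-t_0|>0$ be small, and take $\lambda=\kappa\sqrt d$ with $\kappa\le\frac12$. On $J$, (3.7) gives

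$$\lambda v(t)=q_0+A(t)/\rho+E,\qquad c\sqrt d/\kappa\le|A|\le C\sqrt d/\kappa,\qquad|E|\le C\sqrt d,$$

with constants independent of $\kappa$ and $d$. Fix $\kappa$ so small that $|A|>|E|$. The sign of $A$ is constant, and by symmetry we may assume $A>0$.

Then $\lambda v>q_0$ for real $\rho$. Bounds $u_*\le q_0$ thus contribute only affine terms to (3.13). For $u_*>q_0$,

$$V=\mu_0(R/\rho-1)+E,\qquad R=A/\mu_0.$$

For small $d$ we have $|E|\le\mu_0/20$, while $|R/\rho-1|\ge1/5$ on $\partial D$. Lemma 3.3 therefore applies with $\varrho=cR\ge c'\lambda$. Again $V>0$ for $\rho\le7R/8$ and $V<0$ for $\rho\ge9R/8$. Cauchy's inequalities now give

$$\lambda^m\|D^m\mathcal G(V(t))\|\le C^{m+1}m!$$

uniformly in $d$, which proves (3.9). Also, $|r_i(s)|\le C|s-t_0|$ implies $|f(t)|\le C(\kappa^{-2}+|t|)$. Proposition 3.1 with $\sigma=2$ yields

$$|r_i^{(j)}(t_1)|=\lambda^{2-2j}|f^{(j)}(0)|\le C^{j+1}(j!)^2d^{1-j}.\qquad\square$$

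## 4. Finite element discretization

A single large integer $L$ controls the discretization.

**The spatial mesh.** Let $\ell_1,\dots,\ell_{m_0}$ be the following affine functions: the signed distances to the hyperplanes containing the faces of $\Omega$, positive in $\Omega$, and the coordinates of $x-x^i$ for $i=1,\dots,N$. For a fixed $\vartheta\in(0,1)$, consider the nodes

$$0,\qquad\pm2^{-L}(1+\vartheta)^l\quad(l=0,1,\dots).\tag{4.1}$$

Cut $\Omega$ along every hyperplane on which some $\ell_j$ equals a node. These $\mathcal O(L)$ hyperplanes produce $\mathcal O(L^n)$ convex cells. Let $V_L\subset H_0^1(\Omega)$ consist of the functions that are polynomials of degree at most $L$ on each cell. Then $\dim V_L=\mathcal O(L^{2n})$. The error estimates remain valid if the cells are subdivided into simplices.

**The time grid.** For a partition $\mathcal P$ of $I$, let $Z_L\subset L^2(I)^N$ be the space of piecewise polynomials of degree at most $L$. Let $\Pi$ be the orthogonal projection onto $Z_L$.

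Subdivide each $(t^-,t^+)\in\mathcal P$ at the points $t^+-2^{-l}(t^+-t^-)$, $l=1,\dots,L$, and call the resulting steps $I_m$. Let $W_L$ consist of the $V_L$-valued functions that are polynomials of degree at most $2L$ on each step. With the usual one-sided limits and jumps, the discontinuous Galerkin form is

$$B(\varphi,\psi)=\sum_m(\partial_t\varphi,\psi)_{I_m\times\Omega}+(\nabla\varphi,\nabla\psi)+\sum_{m\ge2}([\varphi]_{m-1},\psi_{m-1}^+)+(\varphi_0^+,\psi_0^+).$$

It satisfies $B(\varphi,\varphi)\ge\|\nabla\varphi\|^2$.

**The discrete problem.** Define $y_L(u)\in W_L$ by $B(y_L(u),\psi)=(u,\psi)$ for all $\psi\in W_L$. We observe it through narrow Gaussians:

$$(K_Lu)_i(t)=(y_L(u)(t),\delta_i),\qquad\delta_i=\Phi(\varepsilon,|\cdot-x^i|),\qquad\varepsilon=2^{-L/16}.$$

Following [7], we do not discretize the admissible set. We solve

$$\min_{u_a\le u\le u_b}\ \tfrac12\|\Pi(K_Lu-y_d)\|^2+\tfrac\alpha2\|u\|^2.\tag{4.2}$$

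The unique solution is characterized by

$$\bar u_L=P(K_L^*r_L),\qquad\alpha r_L+\Pi K_L\bar u_L=\Pi y_d,\qquad r_L\in Z_L.\tag{4.3}$$

Here $K_L^*\phi$ is the restriction to $I\times\omega$ of the function $p_L\in W_L$ with $B(\varphi,p_L)=\sum_i(\phi_i\delta_i,\varphi)$ for all $\varphi\in W_L$. Eliminating $\bar u_L$ leaves a system with $\dim Z_L$ unknowns.

**The choice of $\mathcal P$.** Dyadic intervals of level $l$ have length $k_l=2^{-l}T$. Start with the uniform partition of level $l_0=\lceil2\log_2L\rceil$. For $l=l_0,\dots,L-1$, bisect the $L$ intervals of level $l$ closest to $T$. Call the result $\mathcal P_L$. For $n=2$ we use $\mathcal P=\mathcal P_L$. For $n=3$ we use the following procedure.

**Algorithm 4.1.** Set $\mathcal P=\mathcal P_L$. For each $x^i\in\omega$, let $\mathcal C_i$ consist of all intervals of level $l_0$. For $l=l_0,\dots,L-1$:

1. Solve (4.3) with the current partition.
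2. For each such $i$, select $L$ intervals of $\mathcal C_i$ with the smallest mean values of $|r_{L,i}|$.
3. Add their midpoints to $\mathcal P$, and replace $\mathcal C_i$ by their $2L$ halves.

Finally, solve (4.3) once more.

In both dimensions $\mathcal P$ has $\mathcal O(L^2)$ intervals. Hence

$$\dim Z_L=\mathcal O(L^3),\qquad\dim W_L=\mathcal O(L^{2n+4}).\tag{4.4}$$

The space $V_L$ has to approximate only the heat kernels. The following lemma uses a parabolic version of the anisotropic regularity familiar from elliptic problems [4].

**Lemma 4.1.** *If $\vartheta$ is small enough, depending only on $\Omega$ and the sensors, then for large $L$*

$$\inf_{\chi\in V_L}\|\nabla(G_i(\tau)-\chi)\|\le C\tau^{-2}2^{-L/2},\qquad0<\tau\le T+2.$$

*Proof. Step 1: derivative bounds.* Let $F$ be caloric in $(\tau-R^2,\tau]\times(\Omega\cap B(x,R))$ and vanish on $\partial\Omega$. Since $\Omega$ is convex, a half-space barrier and (2.2) give the standard estimate

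$$|\nabla F(\tau,x)|\le CR^{-1}\sup|F|.\tag{4.5}$$

In particular, $|\nabla G_i(\tau)|\le C\tau^{-2}$.

Call $\xi$ *admissible* at $x\in\Omega$ if $|\xi|\le|x-x^i|$ and $|\nabla\ell\cdot\xi|\le\ell(x)$ for every face function $\ell$. We claim that then

$$|(\xi\cdot\nabla)^jG_i(\tau,x)|\le C^{j+1}j!\,\tau^{-2}.\tag{4.6}$$

Let $d_0$ be the smaller of $\max(|x-x^i|,\sqrt\tau)$ and the distance from $x$ to the vertices. The face normals at a vertex span $\mathbb R^n$, so $|\xi|\le Cd_0$. In the backward cylinder of radius $cd_0$ at $(\tau,x)$, intersected with $\mathbb R\times\Omega$, the kernel is caloric and bounded by $C\tau^{-2}$.

For small $c$, either $B(x,cd_0)$ meets at most one face, or $n=3$ and it meets exactly two faces, which share an edge. In the first case, odd reflection and (2.2) prove (4.6).

In the second case, let $e$ be the direction of the edge and $d_1\le Cd_0$ its distance from $x$. Difference quotients in the direction $e$ vanish on both faces. Applying (4.5) on $j$ nested cylinders therefore gives

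$$|\partial_e^jG_i|\le C(Cj/d_0)^j\tau^{-2}$$

on the cylinder of half the radius. The component $\xi_\perp$ of $\xi$ orthogonal to $e$ satisfies $|\xi_\perp|\le Cd_1$. For small $c'$, the ball $B(x,c'd_1)$ lies in $B(x,cd_0/2)$ and meets at most one face. Reflection and (2.2) give

$$|(\xi_\perp\cdot\nabla)^m\partial_e^jG_i(\tau,x)|\le C^{j+m+1}j!\,m!\,d_0^{-j}\tau^{-2}.$$

The binomial formula now proves (4.6).

*Step 2: approximation.* Compose the hat functions for the nodes (4.1) with each $\ell_j$, and form all products with one factor for each $j$. These products $\psi$ form a partition of unity with bounded overlap. They are piecewise polynomials of degree at most $m_0$, and $|\nabla\psi|\le C2^L$.

On the convex support $D\subset\bar\Omega$ of $\psi$, each $\ell_j$ satisfies one of two alternatives:

- $|\ell_j|\le2^{1-L}$ on $D$;
- $|\ell_j(x)|\ge2^{-L}$ and $|\ell_j(x')-\ell_j(x)|\le3\vartheta|\ell_j(x)|$ for all $x,x'\in D$.

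We choose a polynomial $Q_\psi$ for each $\psi$. If the first alternative holds for a face function, put $Q_\psi=0$. Otherwise, if $D\subset B(x^i,2^{-L}/\vartheta)$, put $Q_\psi=G_i(\tau,x^i)$. In both cases $|G_i-Q_\psi|\le C\tau^{-2}2^{-L}$ on $D$, and so $|\nabla(\psi(G_i-Q_\psi))|\le C\tau^{-2}$. These supports cover a set of measure $\mathcal O(2^{-L})$.

In the remaining case, choose $x\in D$ with $|x-x^i|\ge2^{-L}/\vartheta$. Let $Q_\psi$ be the Taylor polynomial of degree $L-m_0$ at $x$. For every $x'$ within distance $\vartheta2^{-L}$ of $D$, the vector $(x'-x)/(8\vartheta)$ is admissible at $x$.

For small $\vartheta$, (4.6) thus bounds the Taylor term of degree $j$ by $C\tau^{-2}4^{-j}$ on that neighborhood. By Markov's inequality, its gradient on $D$ is at most $C\tau^{-2}j^22^L4^{-j}$. Since $G_i(\tau)$ is analytic in $\Omega$, summing the tails gives

$$|\nabla(\psi(G_i-Q_\psi))|\le C\tau^{-2}L^22^{-L}.$$

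The function $\chi=\sum_\psi\psi Q_\psi$ belongs to $V_L$ and satisfies the claim. $\square$

From now on $\vartheta$ is fixed as in Lemma 4.1.

## 5. Error estimates

We first estimate the error in the adjoint equation. The numerical exponents have not been optimized.

**Lemma 5.1.** *For every partition $\mathcal P$ and every $\phi\in Z_L$,*

$$\|(K^*-K_L^*)\phi\|\le C2^{-L/64}\|\phi\|,$$

*with $C$ independent of $\mathcal P$ and $L$.*

*Proof.* Normalize $\|\phi\|=1$ and put

$$p(t)=\sum_i\int_t^TG_i(s-t+\varepsilon)\phi_i(s)\,ds.$$

By (2.3), $\int_0^T\|G_i(\tau+\varepsilon)-G_i(\tau)\|\,d\tau\le C\varepsilon^{1/4}$. Hence $\|K^*\phi-p\|\le C2^{-L/64}$.

The function $p\in H^1(I;H_0^1(\Omega))$ solves the backward heat equation with source $\sum_i\phi_iG_i(\varepsilon)$ and $p(T)=0$. By the maximum principle, $\|\delta_i-G_i(\varepsilon)\|\le Ce^{-c/\varepsilon}$.

Let $R_L$ be the Ritz projection onto $V_L$. Let $\pi$ be the time projection of [15], reversed in time. On each step it interpolates at the left endpoint, and its error is orthogonal to polynomials of degree at most $2L-1$. For $\varphi\in W_L$,

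$$B(\varphi,p-\pi R_Lp)=-(\varphi,(1-R_L)\partial_tp)+(\nabla\varphi,\nabla(p-\pi p)).$$

Testing with $\varphi=p_L-\pi R_Lp$, and using coercivity and $p(T)=0$, we obtain

$$\|p-p_L\|\le C\big(e^{-c/\varepsilon}+\|(1-R_L)\partial_tp\|+\|\nabla(p-\pi p)\|\big).\tag{5.1}$$

For the spatial term, approximate $\partial_\tau G_i$ by a forward difference with step $h=2^{-L/4}$. For $\varepsilon\le\tau\le T+1$, Lemma 4.1 and (2.3) give

$$\|(1-R_L)G_i(\tau)\|+\|(1-R_L)\partial_\tau G_i(\tau)\|\le C\big(h^{-1}\varepsilon^{-2}2^{-L/2}+h\varepsilon^{-13/4}\big)\le C2^{-3L/64}.$$

Differentiating the formula for $p$ gives the same bound for $\|(1-R_L)\partial_tp\|$.

For the temporal term, the Legendre expansion shows that $\pi$ has norm at most $CL|I_m|^{1/2}$ from $C(\bar I_m)$ to $L^2(I_m)$, also for Hilbert space valued functions. The last steps of the intervals of $\mathcal P$ have total length $2^{-L}T$, and $\|\nabla p(t)\|\le C\varepsilon^{-5/4}$. These steps contribute at most $CL\varepsilon^{-5/4}2^{-L/2}$.

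Consider any other step in $(t^-,t^+)\in\mathcal P$. Its Bernstein ellipse with parameter 2 lies in $\{\operatorname{Re}t<t^+\}$. It also lies in the corresponding ellipse of $(t^-,t^+)$, on which the polynomial pieces of $\phi$ are bounded by $CL2^L(t^+-t^-)^{-1/2}$.

Continue $p$ holomorphically to the smaller ellipse by integrating along $[t,t^+]\cup[t^+,T]$. The heat semigroup is contractive on $H_0^1(\Omega)$ for complex times with nonnegative real part. Hence $\|\nabla p(t)\|\le CL2^L\varepsilon^{-5/4}$ on this ellipse. Approximation by polynomials of degree $2L$ gains a factor $C2^{-2L}$, so these steps contribute at most $CL^2\varepsilon^{-5/4}2^{-L}$. Inserting all bounds in (5.1) proves the lemma. $\square$

The next estimate requires neither smoothness nor nondegeneracy of the target.

**Theorem 5.1.** *For every $y_d\in L^2(I)^N$, every partition $\mathcal P$ and large $L$,*

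$$\|\bar u-\bar u_L\|+\|r-r_L\|\le C\big(\|r-\Pi r\|+2^{-L/64}\big),$$

*with $C$ independent of $\mathcal P$ and $L$.*

*Proof.* Put $e_u=\bar u-\bar u_L$ and $e_r=\Pi r-r_L\in Z_L$. Since $P$ is a projection onto an interval,

$$\|e_u\|^2\le(K^*r-K_L^*r_L,e_u)=\big(K^*(r-\Pi r)+(K^*-K_L^*)\Pi r,e_u\big)+(e_r,K_Le_u).$$

By (3.1) and (4.3), $\Pi(K\bar u-K_L\bar u_L)=-\alpha e_r$. Therefore

$$(e_r,K_Le_u)=-\alpha\|e_r\|^2+((K_L^*-K^*)e_r,\bar u).$$

Lemma 5.1 now gives

$$\|e_u\|^2+\alpha\|e_r\|^2\le C\big(\|r-\Pi r\|+2^{-L/64}\|r\|\big)\|e_u\|+C2^{-L/64}\|\bar u\|\|e_r\|.$$

Young's inequality and the triangle inequality finish the proof. $\square$

We can now prove the main result.

**Theorem 5.2.** *Let $y_d$ be nondegenerate and of Gevrey class 2 on $\bar I$. Use $\mathcal P=\mathcal P_L$ if $n=2$, and Algorithm 4.1 if $n=3$. There are $C,b>0$, depending on the data, such that for all sufficiently large $L$*

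$$\|\bar u-\bar u_L\|_{L^2(I\times\omega)}+\|r-r_L\|_{L^2(I)^N}\le Ce^{-bL}.$$

*The dimensions of the discrete spaces satisfy (4.4).*

*Proof.* By Theorem 5.1 it suffices to estimate $r-\Pi r$.

*Step 1: local approximation.* Fix $\kappa\in(0,1]$. Consider an interval of length $k\le T/L^2$. Suppose that its distance from $T$, and for $n=3$ also from $\Sigma_i$, is at least $\kappa Lk$. By Theorem 3.2, the Taylor remainder of $r_i$ of order $j\le L$ is bounded there by

$$C^{j+1}\big((j!)^2(T/L^2)^j+j!\,(\kappa L)^{-j}\big)\le C(C_\kappa j/L)^j,$$

with $C_\kappa\ge1$. Taking $j=\lfloor L/(eC_\kappa)\rfloor$ gives a uniform error $Ce^{-b_1L}$, where we may assume $0<b_1\le(\ln2)/64$.

Each interval of $\mathcal P_L$ of level $l<L$ has distance at least $Lk_l$ from $T$. The intervals of level $L$ have total length $2L2^{-L}T$, and $r$ is bounded. This proves the theorem for $n=2$. It also covers the components with $\Sigma_i=\emptyset$ for $n=3$.

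*Step 2: the adaptive procedure.* Let $n=3$. For nonempty $\Sigma_i$, nondegeneracy gives

$$c_0\operatorname{dist}(t,\Sigma_i)\le|r_i(t)|\le C_0\operatorname{dist}(t,\Sigma_i)\quad\text{on }\bar I.$$

Fix $\kappa$ so that $6\kappa(C_0/c_0)\,\#\Sigma_i\le\frac12$ for all $i$. Call an interval of level $l$ *critical for $i$* if its distance from $\Sigma_i$ is at most $\kappa Lk_l$. Let $H(l)$ be the statement that, for each $i$, all critical intervals of the levels $l_0,\dots,l-1$ have been selected for $i$. The statement $H(l_0)$ is vacuous.

Assume $H(l)$. Then the critical intervals of the current partition have length at most $k_l$ and lie within distance $(\kappa L+1)k_l$ of $\Sigma_i$. For large $L$, $r_i$ is uniformly Lipschitz on this neighborhood. These intervals therefore contribute at most $Ck_l(Lk_l)^{1/2}$ to the $L^2$ error. Step 1 handles the others. By Theorem 5.1, the current partition and solution satisfy

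$$\|r-\Pi r\|+\|r-r_L\|\le C\big(L^{1/2}k_l^{3/2}+e^{-b_1L}\big).\tag{5.2}$$

Suppose in addition that $l<L$ and $k_l^{3/2}\ge e^{-b_1L}$. By (5.2) and the Cauchy–Schwarz inequality, the means of $|r_i|$ and $|r_{L,i}|$ on any interval of level $l$ differ by at most $CL^{1/2}k_l$. For large $L$ this has two consequences:

- Every critical interval of level $l$ has discrete mean at most $2C_0\kappa Lk_l$.
- Every interval of level $l$ with discrete mean at most $2C_0\kappa Lk_l$ has distance at most $3(C_0/c_0)\kappa Lk_l$ from $\Sigma_i$.

The number of intervals of the second kind is at most $\#\Sigma_i\,(6\kappa LC_0/c_0+3)\le L$. Moreover, every critical interval of level $l$ belongs to $\mathcal C_i$, because either $l=l_0$ or its parent is critical. Hence all critical intervals of level $l$ are selected, and $H(l+1)$ holds.

The induction thus reaches a level at which $l=L$ or $k_l^{3/2}<e^{-b_1L}$. At this level (5.2) gives $\|r-\Pi r\|\le Ce^{-bL}$ for some $b>0$. Later refinements only enlarge $Z_L$, so the bound persists for the final partition. $\square$

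**Remark 5.1.** By parabolic regularity, the exact state $y(\bar u_L)$ converges to $\bar y$ at the same rate in $L^2(I;H^2(\Omega))\cap H^1(I;L^2(\Omega))$. We make no such claim for the finite element state $y_L(\bar u_L)$ on all of $\Omega$. The proof never approximates $\bar y$ away from the sensors, which is why the mesh need not resolve the free boundary.

## 6. An example

We first show that the exceptional instants in (3.12) are real singularities.

**Proposition 6.1.** *Let $n=3$, $y_d\in C^2(\bar I)^N$ and $x^i\in\omega$. Let $t_0\in I$ be a simple zero of $r_i$ with $q_0=w(t_0,x^i)\notin\{u_a,u_b\}$. Then $r_i$ is not $C^2$ in any neighborhood of $t_0$.*

*Proof.* Suppose the contrary. Use (3.2) with $t_1=t_0$ and a small fixed $\lambda$, together with (3.13). Then $f$, $f_0$ and the contribution of the affine part are $C^2$. Hence so is $\mathcal T_2(V_a)_+-\mathcal T_2(V_b)_+$, where $V_a,V_b$ are the functions $V$ belonging to the two bounds.

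Put $A=\lambda f/(4\pi)$, so that $A(0)=0$ and $A'(0)\ne0$. For either bound, let $U(t)=(\varsigma A(t)/|x|-\mu_0)_+$. By (3.7), both $V(t)_+$ and $U(t)$ are supported in $|x|\le C|t|$ and have integral $\mathcal O(|t|^3)$. They differ pointwise by $\mathcal O(|t|^{1/2})$.

Consider the third difference $\Delta_hF=F(3h)-3F(h)+3F(-h)-F(-3h)$, and let $|t|\le3h$. The part of $\mathcal T_2V_+(t)$ coming from $s<-4h$ has third derivative at most $C\int_{4h}^1s^{-9/2}s^3\,ds=\mathcal O(h^{-1/2})$. Its third difference is therefore $\mathcal O(h^{5/2})$.

In the remaining part we make three changes. We replace $V(s)_+$ by $U(s)$, replace $U(s)$ by $U(t)$, and extend the integration to $s=-\infty$. Up to constants, the errors are bounded respectively by

$$h^{1/2}\int_{|x|\le Ch}\frac{dx}{|x|},\qquad\int_0^{7h}\tau^{-1/2}d\tau\int_{|x|\le Ch}\frac{dx}{|x|},\qquad h^3\int_h^\infty\tau^{-3/2}d\tau.$$

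Each is $\mathcal O(h^{5/2})$. What remains is

$$\int\frac{U(t)}{4\pi|x|}\,dx=\frac{(\varsigma A)_+^2}{2\mu_0}=\frac{A^2}{4\mu_0}+\frac{A|A|}{4(u_*-q_0)}.$$

Third differences of $C^2$ functions are $o(h^2)$. Consequently,

$$\Big(\frac1{u_a-q_0}-\frac1{u_b-q_0}\Big)\Delta_h(A|A|)=o(h^2).$$

The first factor is nonzero, and $\Delta_h(A|A|)=12A'(0)|A'(0)|h^2+o(h^2)$. This is a contradiction. $\square$

**Example 6.1.** Take one sensor $x^1\in\omega$ and the target

$$y_d(t)=M(t-T/2)+\phi(t),\qquad\|\phi\|_{C^2}\le1,$$

with $M$ large. By (2.6), $\alpha r-M(t-T/2)$ is bounded in $C^{7/8}(\bar I)$, uniformly in $M$ and $\phi$. Thus $r(0)<0<r(T)$, and all zeros lie within $C/M$ of $T/2$. At any zero $t_0$,

$$\alpha w(t_0,x^1)\ge\int_0^{T-t_0}G_1(\tau,x^1)\big(M\tau-C\tau^{7/8}\big)\,d\tau\ge cM-C>\alpha u_b.$$

Let $t_0$ be the first zero. For each $t<t_0$ the control equals $u_a$ near $(t,x^1)$. On the other hand, it equals $u_b$ near $(t_0,x)$ for all $x\ne x^1$ close to $x^1$. It is therefore discontinuous at $(t_0,x^1)$.

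For $n=2$, the affine target with $\phi=0$ is nondegenerate. The signal $\bar y(\cdot,x^1)$ is infinitely differentiable across the jump of the control, and Theorem 5.2 gives exponential convergence on meshes chosen without knowledge of $t_0$.

For $n=3$, Theorem 3.1 provides an entire $\phi$ for which the target is nondegenerate. By Proposition 6.1, the signal is not $C^2$ at $t_0$. Algorithm 4.1 nevertheless converges exponentially.
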